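# DIRECTIONAL FALSE DISCOVERY RATE CONTROL FOR INDEPENDENT NORMAL MEANS: NEAR-OPTIMALITY AT EVERY PRIOR AND THE SIGNS OF VANISHING EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given independent z-values $z_i\sim N(\mu_i,1)$, $i=1,\dots,m$, how many signs can be declared if the directional false discovery rate must be controlled at every mean vector? We construct a procedure, ZCERT, that has this control in finite samples and is nearly optimal under every prior. Suppose a valid procedure tailored to the prior declares some fraction of the signs, with probability near one, from $n$ z-values. Then, up to any fixed slack in the level and the fraction, ZCERT does the same from $O(n\log^7n)$ z-values.

We then study effects $\mu_i=s\theta_i$, where $s\to0$ and the $\theta_i$ are drawn from a fixed two-sided law with finite moment generating function. If neither sign dominates, ZCERT attains the discovery exponent of the Bayes oracle, while the directional Benjamini–Hochberg procedure, its Storey variant and the masking procedure ZDIRECT do not. For standard normal $\theta_i$, $s^2=2/\log m$ and level $0.1$, ZCERT makes over $m^{0.58}$ correct declarations with probability tending to one, whereas these three make $O_P(1)$. If one sign dominates and the law has infinite support, then at all but countably many levels below $1/2$, the number of signs that can be reliably declared jumps from none to all near $s=m^{-1/(4J)}$. The integer $J$ is given by a Chebyshev–Markov moment problem.

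## 1. Introduction

Let $z_1,\dots,z_m$ be independent, with $z_i\sim N(\mu_i,1)$. Tukey (1991) held that real effects are hardly ever exactly zero, and that one should ask for their directions. A procedure for this task, possibly randomized, returns $D_i\in\{-1,0,1\}$ for each $i$, where $0$ means no declaration. Write

$$R=|\{i:D_i\ne0\}|,\qquad V=|\{i:D_i\neq0,\ D_i\ne\operatorname{sgn}(\mu_i)\}|.$$

Any declaration about a zero mean thus counts as an error. We call the procedure *$q$-valid* if its directional false discovery rate (dFDR) satisfies

$$\mathbb E_\mu\Big[\frac{V}{R\vee1}\Big]\le q\quad\text{for every }\mu\in\mathbb R^m.$$

The directional Benjamini–Hochberg procedure (dBH) of Benjamini and Yekutieli (2005) is valid. So are ZDIRECT, the data masking procedure of Leung (2022), and the signed version of the procedure of Storey et al. (2004); see Leung and Tran (2024). ZDIRECT was designed to imitate the optimal discovery procedure (ODP), an oracle that knows a prior for the means and ranks them by local false sign rates (Stephens, 2017). In the simulations of Leung and Tran (2024), the valid procedures stay well behind this ranking when few effects are zero, which is the situation Tukey had in mind. The oracle itself need not be valid, so the comparison does not show whether the gap is the cost of validity or a defect of the procedures.

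We separate these two causes.

(a) We give one valid procedure, ZCERT, that competes with every valid procedure under every prior. It needs a polylogarithmic factor more z-values and a small slack in the level and the yield. The bound is nonasymptotic and imposes no condition on the prior (Theorem 3.2).

(b) For vanishing effects of a fixed light-tailed shape in which neither sign dominates, the gap is a defect of the procedures. ZCERT attains the oracle's exponent for the number of discoveries. The three procedures above can lose a power of $m$, whichever working model ZDIRECT uses (Theorem 4.1).

(c) When one sign dominates, validity has a cost. For shapes with infinite support and all but countably many $q<1/2$, the smallest effect size at which signs can be reliably declared has an exponent from the list $m^{-1/4},m^{-1/8},m^{-1/12},\dots$ (Theorem 4.2).

The optimality results for false discovery rates that we know of address other questions. Sun and Cai (2007), Heller and Rosset (2021) and Nie and Wu (2023) work within a fixed two-group model. Rabinovich et al. (2020) and Abraham et al. (2024) treat sparse signals, and Gao and Roquain (2026) optimize over Storey-type procedures. Chi (2008) studies vanishing effects for point nulls in a two-group model. For signs, Stephens (2017) and Yu and Hoff (2019) gain power by fitting a model for the prior, on which error control then depends.

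ZCERT optimizes over a confidence set of priors, an idea we take from Brennan et al. (2020) and Ignatiadis and Wager (2022). The former also obtain a fourth-power sample size law for estimating the fraction of positive effects in a two-point model, which parallels the first exponent in (c). Our lower bounds use Hellinger neighbourhoods as in Donoho and Liu (1991), and our use of Hermite polynomials and moment matching follows Cai and Low (2011). The contributions here are the comparison with all valid procedures and the limits in (b) and (c).

Section 2 reduces an arbitrary valid procedure to a pair of thresholds. Section 3 presents ZCERT, Section 4 compares procedures when the effects vanish, and Section 5 discusses limitations. All proofs are in the appendices.

**Notation.** We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. A prior is any probability measure $g$ on $\mathbb R$. Set

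$$f_g(z)=\int\phi(z-\mu)\,dg(\mu),\qquad F_g(B)=\int_Bf_g,\qquad H(g,h)=\big\|\sqrt{f_g}-\sqrt{f_h}\big\|_{L^2}.$$

Under $\mathbb P_g$ and $\mathbb E_g$ the means are drawn independently from $g$. Throughout, $m\ge2$, $q\in(0,1)$ and

$$L=4\sqrt{\log m},\qquad\eta=L/\sqrt m,$$

so that $2\bar\Phi(L)\le e^{-L^2/2}=m^{-8}$. An event occurs *reliably* if its probability tends to one.

## 2. What a valid procedure can achieve

We measure power by the number of declarations made with a given probability. The expected number of true discoveries is unsuitable for weak effects: declaring every sign with probability $q$, and none otherwise, is valid and can make that expectation of order $m$. Heller and Rosset (2021) and Nie and Wu (2023) discuss this phenomenon.

A *threshold pair* $t=(a,b)$, with $-\infty\le a\le b\le\infty$, declares a negative sign when $z\le a$ and a positive sign when $z\ge b$. Its error probability at $\mu$ is

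$$w_t(\mu)=\mathbf 1(\mu\ge0)\Phi(a-\mu)+\mathbf 1(\mu\le0)\bar\Phi(b-\mu).$$

Under a prior $g$, its probabilities of making a declaration and of making an error are

$$r_g(t)=F_g\big(\mathbb R\setminus(a,b)\big),\qquad v_g(t)=\int w_t\,dg.$$

The ODP has to keep errors rare only under the true prior. A valid procedure also has to do so under every prior that the data cannot tell apart from the true one. The next theorem shows that a single nonrandom threshold pair inherits all these guarantees at once.

**Theorem 2.1.** *Consider a $q_0$-valid procedure for $n$ z-values, a prior $g$ and a number $k\geq1$. There is a threshold pair $t$ with $r_g(t)=\mathbb E_g[R\wedge k]/n$ such that, for every prior $h$,*

$$\sqrt{v_h(t)}\le\sqrt{\frac kn\big\{q_0+\sqrt n\,H(g,h)\big\}}+H(g,h).$$

The proof (Appendix A) averages the procedure and then applies the monotone rearrangement of Karlin and Rubin (1956). It uses no law of large numbers, so it is informative even for $k=1$.

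## 3. A z-value method that is nearly optimal at every prior

Theorem 2.1 suggests searching for thresholds whose error rate can be certified under all plausible priors. Let $\hat F$ be the empirical measure of the z-values, and let $R(t)=m\hat F(\mathbb R\setminus(a,b))$. ZCERT at level $q$ has three steps.

1. Form the set of priors
$$\mathcal C=\Big\{h:\ \big|\sqrt{F_h(I)}-\sqrt{\hat F(I)}\big|\le\eta\ \text{ for every interval }I\Big\}.$$

2. Bound the number of errors of a threshold pair by
$$\hat V(t)=m\Big(2\eta+\sup_{h\in\mathcal C}\sqrt{v_h(t)}\Big)^2.$$

3. Among the pairs with $a<b$ and $a,b\in\{z_1,\dots,z_m,\pm\infty\}$ that satisfy
$$\hat V(t)\le(q-6/m^2)R(t),\tag{3.1}$$
use one that maximizes $R(t)$, breaking ties by a fixed rule. If there is no such pair, or if $\mathcal C$ is empty, declare nothing.

Maximizing $v_h(t)$ over $\mathcal C$ is a linear program in the measure $h$. The priors are only a device, and the error guarantee holds for fixed means.

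**Theorem 3.1 (Exact dFDR control).** *For every $m\ge2$ and $\mu\in\mathbb R^m$, ZCERT satisfies $\mathbb E_\mu[V/(R\vee1)]\le q$ and $\mathbb P_\mu(V>qR)\le6/m^2$.*

The proof is in Appendix B.

### 3.1. Comparison with all valid procedures

In the next theorem the competitor may be designed with full knowledge of $g$.

**Theorem 3.2 (Near-optimality at every prior).** *There is an absolute constant $C$ with the following property. Let $g$ be any prior. Suppose that some $q_0$-valid procedure for $n$ z-values satisfies $\mathbb P_g(R\ge k)\ge p$, where $k\ge1$. Let $\varepsilon>0$, and assume*

$$q_0+\varepsilon\le pq,\qquad\frac{m}{\log^7m}\ge\frac{Cn}{\varepsilon^3}.$$

*Then ZCERT at level $q$, applied to $m$ z-values, satisfies*

$$\frac Rm\ge(p-\varepsilon)\frac kn$$

*with probability at least $1-2/m^2$. This holds under $\mathbb P_g$, and also for any fixed mean vector whose empirical distribution is $g$.*

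The main case is $p$ near one and $q_0$ near $q$. The factor $p$ in the condition on the level reflects the fact that running a $q$-valid procedure with probability $p$ gives a $pq$-valid one. Since $C$ is absolute, the prior may change with $n$. Sparse, dense, heavy-tailed and vanishing effects are all covered.

Two difficulties arise in the proof (Appendix C). The set $\mathcal C$ constrains probabilities of intervals, whereas Theorem 2.1 needs a Hellinger distance of nearly $m^{-1/2}$. Moreover, for heavy-tailed $g$, members of $\mathcal C$ need not be that close to $g$. We show that each member can be altered, with almost no decrease in its sign errors, into a prior that is that close.

## 4. Comparison of procedures when the effects vanish

We now give Tukey's view an asymptotic form. Let

$$\mu_i=s\theta_i,\qquad\theta_i\overset{\text{i.i.d.}}{\sim}G,\qquad s=s_m\in(0,1],\quad s_m\to0.\tag{4.1}$$

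Throughout this section, $G$ is fixed, gives positive mass to both $(-\infty,0)$ and $(0,\infty)$, and has $M(x)=\int e^{x\theta}dG(\theta)<\infty$ for all real $x$. An atom at zero is allowed but not required. ZCERT knows neither $G$ nor $s$.

Call a procedure *null-calibrated* if the set $\{i:D_i\neq0\}$ controls the ordinary false discovery rate at level $q$ whenever the $z_i$ are independent, the null ones are $N(0,1)$, and the others have arbitrary densities. This class contains dBH (Benjamini and Hochberg, 1995) and Storey's procedure with a fixed tuning parameter (Storey et al., 2004). It also contains ZDIRECT with any permitted update rule, since its discovery set is that of the procedure of Lei and Fithian (2018) applied to the two-sided p-values with covariates $(i,\operatorname{sgn}z_i)$.

Define

$$M_-(x)=\int_{\theta\le0}e^{x\theta}dG,\qquad M_+(x)=\int_{\theta\ge0}e^{x\theta}dG,$$

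$$\ell(x)=\frac{M_-(x)\wedge M_+(x)}{M(x)},\qquad\ell_0(x)=\frac{\min_yM(y)}{M(x)}.$$

At $z=x/s$, the local false sign rate tends to $\ell(x)$. The largest local false discovery rate compatible with the marginal density, when the alternatives are arbitrary, tends to $\ell_0(x)$. We say that one sign *dominates* if $\ell(0)<q$, and that neither does if $\ell(0)>q$.

### 4.1. When neither sign dominates

Set

$$x_*=\min\{|x|:\ell(x)\le q\},\qquad x_0=\min\{|x|:\ell_0(x)\le q\},\qquad N_m(x)=m\,e^{-x^2/(2s^2)}.$$

**Theorem 4.1.** *Assume (4.1) and $\ell(0)>q$. Then $0<x_*<x_0<\infty$, and the following hold for fixed $x>0$.*

*(i) If $x>x_*$ and $N_m(x)\ge1$ for all large $m$, then ZCERT reliably makes more than $N_m(x)$ correct declarations.*

*(ii) If $x<x_*$, then any procedures whose dFDR, averaged over the prior in (4.1), is at most $q$ satisfy*

$$\limsup_m\mathbb P\{R>N_m(x)\}\le\frac q{\min_{|y|\le x}\ell(y)}<1.$$

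*This includes the ODP and all $q$-valid procedures.*

*(iii) If $x<x_0$, then null-calibrated procedures satisfy the same bound with $\ell_0$ in place of $\ell$. For dBH, Storey's procedure and ZDIRECT, moreover, $\mathbb P\{R>N_m(x)\vee\omega_m\}\to0$ for every sequence $\omega_m\to\infty$.*

The proof is in Appendix D. For $G=N(0,1)$ and $q<1/2$ we have $\ell(x)=\bar\Phi(|x|)$ and $\ell_0(x)=e^{-x^2/2}$, so

$$x_*=\Phi^{-1}(1-q),\qquad x_0=\sqrt{2\log(1/q)}.$$

At $q=0.1$ these are about $1.28$ and $2.15$. Table 1 restates the theorem at the critical scale.

| Range of $c$ | ZCERT, correct declarations | dBH, Storey, ZDIRECT |
|---|---|---|
| $0<c<x_*$ | no valid procedure reliably makes one | $O_P(1)$ |
| $x_*<c<x_0$ | at least $m^{1-x_*^2/c^2-o(1)}$ | $O_P(1)$ |
| $c>x_0$ | at least $m^{1-x_*^2/c^2-o(1)}$ | at most $m^{1-x_0^2/c^2+o(1)}$ |

*Table 1. Numbers of declarations for $s=c/\sqrt{2\log m}$. The oracle cannot reliably exceed the exponent of ZCERT.*

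The example in the abstract is $c=2$, where $1-x_*^2/4>0.58$. In applications $s^2$ is proportional to the number of observations behind each z-value. For normal effects and $q=0.1$, the three earlier procedures therefore need at least $x_0^2/x_*^2\approx2.8$ times as many observations to reach a given exponent. The reason is that they allow as much of the density as possible to come from exact zeros. ZCERT uses the normal shape of the alternatives to exclude that explanation.

### 4.2. When one sign dominates

If $\ell(0)<q$, an oracle can assign the dominant sign to every index, however small $s$ is. A valid procedure must first certify the dominance from the data, and the data reveal only the first few moments of $G$.

Let $\mathcal M_j$ be the set of laws whose first $2j$ moments agree with those of $G$. Put

$$\beta_j=\sup_{G'\in\mathcal M_j}\big\{G'(\theta\le0)\wedge G'(\theta\ge0)\big\},\qquad J=\min\{j:\beta_j<q\}.$$

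Note that $\beta_0=1$, so $J\ge1$.

**Theorem 4.2.** *Assume (4.1), that $G$ has infinite support, and that $\ell(0)<q<1/2$. Then $J$ is finite, and the following hold.*

*(i) If $s\ge m^{-\alpha}$ for some $\alpha<1/(4J)$, then ZCERT reliably declares all $m$ signs, at least $(1-q)m$ of them correctly.*

*(ii) If $q\ne\beta_{J-1}$ and $s=o(m^{-1/(4J)})$, then any $q$-valid procedures satisfy $\limsup_m\mathbb P(R\ge1)<1$. This remains true if validity is required only at mean vectors with no zero coordinate.*

*(iii) If $s\sqrt{\log m}\to0$, then null-calibrated procedures satisfy $\limsup_m\mathbb P(R\ge1)\le q$.*

The proof is in Appendix E. Parts (i) and (iii) give a polynomial range of effect sizes in which ZCERT declares every sign and the earlier procedures usually declare none.

The Chebyshev–Markov–Stieltjes inequalities (Akhiezer, 1965, Chapter 2) make $J$ explicit. If $G=N(\xi,1)$ and $\xi$ exceeds the largest zero of the Hermite polynomial $\mathrm{He}_j$, they give

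$$\beta_j=\Big\{\sum_{l=0}^j\mathrm{He}_l(\xi)^2/l!\Big\}^{-1}.$$

At $q=0.1$, the critical effect sizes for $\xi=4$, $2.5$ and $2$ are thus $m^{-1/4}$, $m^{-1/8}$ and $m^{-1/12}$.

## 5. Discussion

Our results describe what exact dFDR control permits. They do not establish a practical gain at moderate $m$. We have run no simulations, the limits in Section 4 may be approached slowly, and the constants in ZCERT are conservative: it makes either no declarations or at least $64q^{-1}\log m$. The exponent $7$ in Theorem 3.2 has not been optimized, and we do not know whether some unbounded factor is necessary.

The gains also rely on the normal model for nonzero effects. Part (iii) of Theorems 4.1 and 4.2 shows that some restriction on the alternatives is needed for them.

It would be interesting to have a version of Theorem 3.2 for the sign-determining intervals of Weinstein and Yekutieli (2020). There the rules cannot be reduced to two thresholds, and errors at distant means cannot be ignored.

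## Appendix A. Proof of Theorem 2.1

Let $W=k/(R\vee k)$, and define

$$\psi_\pm(z)=\frac1n\sum_{i=1}^n\mathbb E_g\big[W\mathbf 1(D_i=\pm1)\mid z_i=z\big].$$

These functions are nonnegative, and $\psi_++\psi_-\le1$. Since $WR=R\wedge k$, we have $\int(\psi_++\psi_-)f_g=\mathbb E_g[R\wedge k]/n$. Choose $a$ and $b$ so that

$$F_g((-\infty,a])=\int\psi_-f_g,\qquad F_g([b,\infty))=\int\psi_+f_g.$$

Then $a\le b$, and $t=(a,b)$ has the required value of $r_g(t)$. It does not depend on $h$.

Fix $h$, and let $\lambda_+(z)=\mathbb P_h(\mu\le0\mid z)$ and $\lambda_-(z)=\mathbb P_h(\mu\ge0\mid z)$. The posterior is proportional to $e^{\mu z-\mu^2/2}dh(\mu)$, so $\lambda_+$ is nonincreasing and $\lambda_-$ is nondecreasing. The variable

$$Q=\frac1{R\vee1}\sum_{i:D_i\ne0}\lambda_{D_i}(z_i)\in[0,1]$$

is the posterior mean of $V/(R\vee1)$ under $h$. Validity gives $\mathbb E_hQ\le q_0$. The laws of the $n$ z-values under $g$ and $h$ are within $\sqrt nH(g,h)$ in total variation, so $\mathbb E_gQ\le q_0+\sqrt nH(g,h)$. Because $W\le k/R$ when $R\ge1$,

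$$\int(\psi_+\lambda_++\psi_-\lambda_-)f_g\le\frac kn\,\mathbb E_gQ\le\frac kn\{q_0+\sqrt nH(g,h)\}.\tag{A.1}$$

For finite $b$, the product $\{\mathbf 1(z\ge b)-\psi_+(z)\}\{\lambda_+(z)-\lambda_+(b)\}$ is nonpositive. Integrating it against $f_g$ gives $\int_b^\infty\lambda_+f_g\le\int\psi_+\lambda_+f_g$. For infinite $b$ this inequality is trivial. The same argument applies at $a$. Hence

$$u(z)=\lambda_+(z)\mathbf 1(z\ge b)+\lambda_-(z)\mathbf 1(z\le a)$$

has $\int uf_g$ bounded by the right side of (A.1). Finally, $v_h(t)=\int uf_h$ and $0\le u\le1$ almost everywhere. The triangle inequality in $L^2$ gives $\sqrt{v_h(t)}\le(\int uf_g)^{1/2}+H(g,h)$. ∎

## Appendix B. Proof of Theorem 3.1

Let $\mathcal B$ consist of the intervals of $\mathbb R$ and their complements.

**Lemma B.1.** *Let $z_1,\dots,z_m$ be independent with continuous laws, and fix $S\subseteq\{1,\dots,m\}$. Put $\hat P(B)=m^{-1}\sum_{i\in S}\mathbf 1(z_i\in B)$ and $P(B)=\mathbb E\hat P(B)$. With probability at least $1-2/m^2$,*

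$$\big|\sqrt{\hat P(B)}-\sqrt{P(B)}\big|\le\eta\quad\text{for all }B\in\mathcal B.$$

*Proof.* Let $X$ be a sum of independent Bernoulli variables with mean $\lambda$. Chernoff's bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give

$$\mathbb P(|\sqrt X-\sqrt\lambda|>x)\le2e^{-x^2}.$$

Split $\mathbb R$ into $m$ consecutive cells of $P$-mass at most $1/m$. At most $m^2$ nonempty members of $\mathcal B$ are unions of cells. Apply the bound to all of them with $x=2\sqrt{\log m}$; the total failure probability is at most $2/m^2$.

Any $B\in\mathcal B$ lies between two such unions, the smaller possibly empty, that differ by at most two cells. Its deviation is therefore at most $(x+\sqrt2)/\sqrt m\le\eta$. ∎

To prove the theorem, let $g$ be the empirical distribution of the fixed means. Apply the lemma to all indices, to $\{i:\mu_i\ge0\}$ and to $\{i:\mu_i\le0\}$. All three conclusions hold with probability at least $1-6/m^2$.

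The first conclusion gives $g\in\mathcal C$. The other two bound the numbers of wrong negative and wrong positive declarations. By the triangle inequality in $\mathbb R^2$, the number $V(t)$ of errors of any pair $t$ then satisfies

$$\sqrt{V(t)/m}\le\sqrt{v_g(t)}+\sqrt2\,\eta.$$

Thus $V(t)\le\hat V(t)$ for all $t$ simultaneously. If $q\le6/m^2$, no pair satisfies (3.1) and nothing is declared. Otherwise $V\le(q-6/m^2)R$ outside an event of probability at most $6/m^2$. Both claims follow. ∎

We record a consequence for later use. Define the nonrandom set

$$\mathcal N(g)=\big\{h:\ |\sqrt{F_h(I)}-\sqrt{F_g(I)}|\le2\eta\ \text{ for every interval }I\big\}.$$

Suppose the $z_i$ are independent with average density $f_g$, and let $t$ be a nonrandom pair. By Lemma B.1, with probability at least $1-2/m^2$ we have $g\in\mathcal C\subseteq\mathcal N(g)$ and

$$\frac{R(t)}m\ge\big(\sqrt{r_g(t)}-\eta\big)_+^2,\qquad\frac{\hat V(t)}m\le\Big(2\eta+\sup_{h\in\mathcal N(g)}\sqrt{v_h(t)}\Big)^2.\tag{B.1}$$

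If $t$ satisfies (3.1) on this event, then ZCERT makes at least $R(t)$ declarations. Indeed, almost surely no z-value equals $a$ or $b$. Moving $a$ down and $b$ up to the nearest points of $\{z_1,\dots,z_m,\pm\infty\}$ then preserves $R(t)$ and cannot increase $\hat V(t)$.

## Appendix C. Proof of Theorem 3.2

**Lemma C.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\delta\in(0,1]$ and $\gamma^2=C_0L^{13}/(\delta m)$. For every prior $g$ and every $h\in\mathcal N(g)$, there is a prior $\tilde h$ such that*

$$H(g,\tilde h)\le\gamma,\qquad h\le(1+\delta)(1+\gamma)^2\,\tilde h\quad\text{as measures on }[-2L,2L].$$

*Proof.* The constants $C_1,C_2,\dots$ are absolute. Note that $L>3$.

*Step 1: a bound near the real axis.* The function $d=f_h-f_g$ is entire. Fix $z\in\mathbb R$, and put

$$\Psi(\zeta)=\int_z^{z+\zeta}d,\qquad S(z)=\eta\big(\sqrt{f_g(z)}+\eta\big)\ge1/m.$$

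For real $|\zeta|\le1/L$ we have $\phi(x+\zeta)\le e^{|x|/L}\phi(x)$. Treating $|x|\le L$ and $|x|>L$ separately gives $f_g(z+\zeta)\le e\{f_g(z)+m^{-8}\}$. If $I$ is the interval between $z$ and $z+\zeta$, it follows that

$$|\Psi(\zeta)|=|F_h(I)-F_g(I)|\le2\eta\big(2\sqrt{F_g(I)}+2\eta\big)\le C_1S(z),$$

where $C_1\ge1$. On the complex disc $|\zeta|\le1/L$ we have $|\Psi|\le1$, because $|\phi(x+iy)|=e^{y^2/2}\phi(x)$.

Apply the maximum principle to the subharmonic function $\log|\Psi|$ on the upper and lower half-discs. This is the two-constants theorem (Ransford, 1995), and it gives $|\Psi(\zeta)|\le\{C_1S(z)\}^{1-\omega(\zeta)}$. Here $\omega$ is the harmonic measure of the semicircle,

$$\omega(\zeta)=\frac2\pi\Big|\arg\frac{1+L\zeta}{1-L\zeta}\Big|\le2L|\zeta|.$$

For $|\zeta|\le2L^{-3}$ we have $\omega\le1/(4\log m)$, so $\{C_1S(z)\}^{-\omega}\le m^\omega\le e^{1/4}$. Cauchy's estimate now yields

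$$|d(z+\zeta)|\le C_2L^3S(z)\quad\text{for all complex }|\zeta|\le L^{-3}.\tag{C.1}$$

*Step 2: replacing the tails of $h$ by those of $g$.* Let $A=L^4/\delta$ and $\chi(\mu)=e^{-\mu^2/(2A^2)}$. Define the positive measure

$$\nu=\chi h+(1-\chi)g,$$

and let $\Delta=f_\nu-f_g$. If $Y\sim N(0,A^{-2})$, then $\chi(\mu)=\mathbb Ee^{iY\mu}$. The identity

$$e^{iy\mu}\phi(z-\mu)=e^{iyz-y^2/2}\phi(z+iy-\mu)$$

therefore gives

$$\Delta(z)=\mathbb E\big[e^{iYz-Y^2/2}\,d(z+iY)\big].$$

The integrand has modulus at most $f_g(z)+f_h(z)\le1$, and $\mathbb P(|Y|>L^{-3})\le m^{-8}$. By (C.1), $|\Delta(z)|\le C_3L^3S(z)$.

We have $(\sqrt{f_\nu}-\sqrt{f_g})^2\le(\Delta^2/f_g)\wedge|\Delta|$. Use the first bound where $f_g\ge\eta^2$ and the second elsewhere. This gives $(\sqrt{f_\nu}-\sqrt{f_g})^2\le C_4L^6\eta^2$ at every real $z$.

Next, $\chi(\mu)\,\mathbb P_\mu(|z|>2AL)\le m^{-8}$ for every $\mu$, as one sees by treating $|\mu|\ge AL$ and $|\mu|<AL$ separately. Hence $\int_{|z|>2AL}|\Delta|\le2m^{-8}$. Altogether,

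$$\big\|\sqrt{f_\nu}-\sqrt{f_g}\big\|_{L^2}^2\le4AL\cdot C_4L^6\eta^2+2m^{-8}\le\gamma^2/4$$

for a suitable $C_0$.

*Step 3: normalization.* Let $\kappa=\nu(\mathbb R)$ and $\tilde h=\nu/\kappa$. The last display gives $|\sqrt\kappa-1|\le\gamma/2$, and therefore $H(g,\tilde h)\le\gamma$. On $[-2L,2L]$ we have $h\le\kappa\tilde h/\chi$ and $1/\chi\le e^{2\delta^2/L^6}\le1+\delta$. ∎

We turn to the theorem. Let $\delta=\varepsilon/20$ and $\rho=k/n\ge1/n$. For $C$ large enough, the condition on $m$ gives

$$\eta\le\gamma\le\delta/\sqrt n\le\delta\sqrt\rho.$$

In particular $m^{-8}\le\delta\rho$ and $6/m^2\le\delta$. Let $t=(a,b)$ be the pair from Theorem 2.1, so that $r_g(t)\ge p\rho$.

Define $t'=(-L,-L)$ if $b<-L$, $t'=(L,L)$ if $a>L$, and $t'=t$ otherwise. In each case,

$$r_g(t')\ge p\rho,\qquad w_{t'}\le w_t+m^{-8},\qquad w_{t'}(\mu)\le m^{-8}\ \text{ for }|\mu|>2L.$$

Take $h\in\mathcal N(g)$, and let $\tilde h$ be given by Lemma C.1. Theorem 2.1 gives

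$$v_{\tilde h}(t)\le\rho\big(\sqrt{q_0+\delta}+\delta\big)^2\le\rho(q_0+4\delta).$$

Consequently,

$$v_h(t')\le(1+\delta)^3\{v_{\tilde h}(t)+m^{-8}\}+m^{-8}\le\rho(q_0+10\delta).$$

In both sampling schemes of the theorem, the z-values are independent with average density $f_g$. By (B.1), with probability at least $1-2/m^2$,

$$\hat V(t')\le m\rho(q_0+15\delta),\qquad R(t')\ge m\rho(p-2\delta).$$

Since $(q-\delta)(p-2\delta)\ge pq-3\delta\ge q_0+17\delta$, the pair $t'$ satisfies (3.1). Hence ZCERT makes at least $m\rho(p-\varepsilon)$ declarations. ∎

## Appendix D. Proof of Theorem 4.1

Let $g_m$ be the law of $s\theta$. Chernoff's bound gives

$$F_{g_m}(|z|>x/s)\le\{M(x)+M(-x)\}\,e^{-x^2/(2s^2)},\qquad x>0.\tag{D.1}$$

**Lemma D.1.** *Let $h_m\in\mathcal N(g_m)$ and $K=L^2$. Let $G_m$ be the law of $\mu/s$ when $\mu$ is drawn from $h_m$ conditioned on $[-K,K]$. Then $h_m(|\mu|>K)\to0$. If $s^{-j}=O(m^c)$ for some $c<1/2$, the $j$th moment of $G_m$ tends to that of $G$.*

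*Proof.* Any $h\in\mathcal N(g_m)$ has $|F_h(I)-F_{g_m}(I)|\le4\eta$ for every interval $I$. Also $F_{g_m}(|z|>K)=O(e^{-K})$, since $\mathbb E_{g_m}e^{|z|}$ is bounded. Thus

$$h(|\mu|>K)\le2F_h(|z|>K)=O(\eta).$$

The function $u(z)=\mathrm{He}_j(z)\mathbf 1(|z|\le2K)$ has supremum norm and total variation $O(K^j)$. Since $\mathbb E_\mu\mathrm{He}_j(z)=\mu^j$, the Cauchy–Schwarz inequality gives $\mathbb E_\mu u(z)=\mu^j+O(\eta K^j)$, uniformly for $|\mu|\le K$. Therefore

$$\int uf_h=\int_{|\mu|\le K}\mu^j\,dh+O(\eta K^j)$$

uniformly over $h\in\mathcal N(g_m)$, a set that contains $g_m$. Integration by parts gives $\int u\,(f_h-f_{g_m})=O(\eta K^j)$. Since $\int_{|\mu|>K}|\mu|^jdg_m=O(e^{-K})$, we obtain

$$\int_{|\mu|\le K}\mu^j\,dh_m=s^j\int\theta^jdG+O(\eta K^j).$$

Dividing by $s^jh_m([-K,K])$ proves the claim. ∎

**The constants.** The function $M$ tends to infinity in both directions, so it has a minimizer $y_0$ and $x_0$ is finite. For $x\ge y_0$ we have $M_-(x)\le M_-(y_0)<M(y_0)$. For $x\le y_0$ we have $M_+(x)\le M_+(y_0)<M(y_0)$. Thus $\ell<\ell_0$ everywhere. Continuity and $\ell(0)>q$ now give $0<x_*<x_0$.

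**Part (i).** The ratio $M_-/M$ is strictly decreasing, $M_+/M$ is strictly increasing, and both exceed $q$ at zero. So either $M_-(x_*)=qM(x_*)$ or $M_+(-x_*)=qM(-x_*)$. The two cases are symmetric, and we treat the first.

Fix $y\in(x_*,x)$, and let $b=y/s$ and $t=(-\infty,b)$. For each $\theta$, the ratio $\bar\Phi(b-s\theta)/\bar\Phi(b)$ tends to $e^{y\theta}$. Fatou's lemma gives

$$r_{g_m}(t)\ge\{M(y)-o(1)\}\bar\Phi(b).$$

For $\mu\le0$ we have $\bar\Phi(b-\mu)\le e^{b\mu}\bar\Phi(b)$. Hence any $h_m\in\mathcal N(g_m)$ satisfy

$$\frac{v_{h_m}(t)}{\bar\Phi(b)}\le\int\mathbf 1(\theta\le0)e^{y\theta}\,dG_m+h_m(|\mu|>K).$$

The condition $N_m(x)\ge1$ means $s\ge x/\sqrt{2\log m}$, so by Lemma D.1 every moment of $G_m$ converges. As $G$ is determined by its moments, $G_m$ converges weakly to $G$. The integrand above is bounded and upper semicontinuous, and the sequence $h_m$ was arbitrary. It follows that

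$$\sup_{h\in\mathcal N(g_m)}v_h(t)\le\{M_-(y)+o(1)\}\bar\Phi(b).$$

Since $b\le(y/x)\sqrt{2\log m}$, we have $\eta^2=o(\bar\Phi(b))$. By (B.1), reliably,

$$\hat V(t)/R(t)\le M_-(y)/M(y)+o(1).$$

The limit is less than $q$, so $t$ satisfies (3.1). By Theorem 3.1, ZCERT then reliably makes at least $(1-q)\{M(y)-o(1)\}\,m\bar\Phi(y/s)$ correct declarations. This exceeds $N_m(x)$ for large $m$, because $y<x$ and $s\to0$.

**Part (ii).** Fix $y>x$ and $\delta\in(0,1)$, and write $N=N_m(x)$. Let $U$ be the number of indices with $|z_i|>y/s$. By (D.1), $\mathbb EU=o(N)$, so $\mathbb P(U>\delta N)\to0$.

Given $z=u/s$, the posterior of $\theta$ is proportional to $e^{u\theta-s^2\theta^2/2}dG(\theta)$. By dominated convergence, the local false sign rate tends to $\ell(u)$ uniformly for $|u|\le y$. On the event $\{R>N,\ U\le\delta N\}$, at least a fraction $1-\delta$ of the declarations have $|z_i|\le y/s$. Taking the posterior mean of $V/(R\vee1)$ gives

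$$q\ge(1-\delta)\Big\{\min_{|u|\le y}\ell(u)-o(1)\Big\}\,\mathbb P(R>N,\ U\le\delta N).\tag{D.2}$$

Let $m\to\infty$, and then $\delta\downarrow0$ and $y\downarrow x$.

**Part (iii).** Put $M_s(u)=\int e^{u\theta-s^2\theta^2/2}dG$, so that $f_{g_m}(z)=\phi(z)M_s(sz)$. Let $\pi_s=\min_uM_s(u)\in(0,1)$. We have $M_s\to M$ uniformly on compact sets, and $M_s\ge M_1$, which tends to infinity in both directions. Hence $\pi_s\to\min M$.

We may write $f_{g_m}=\pi_s\phi+(1-\pi_s)f_1$ for a density $f_1$. The data thus have the same law as in a two-group model in which each index is labelled null with probability $\pi_s$. In that model a null-calibrated procedure has false discovery rate at most $q$. The posterior null probability at $z=u/s$ is $\pi_s/M_s(u)$, which tends to $\ell_0(u)$ uniformly on compact sets. So (D.2) holds with $\ell_0$ in place of $\ell$, which proves the first claim.

For the second claim, let $V_0$ be the number of declarations that carry a null label. Choose $y>x$, $\delta$ and $q'$ with

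$$q<q'<(1-\delta)\min_{|u|\le y}\ell_0(u).$$

Given the data and the declarations, $V_0$ is a sum of $R$ independent Bernoulli variables. By Chebyshev's inequality, $\mathbb P(R>N\vee\omega_m,\ V_0<q'R)\to0$. It remains to prove that

$$\mathbb P(R>\omega_m,\ V_0\ge q'R)\to0.\tag{D.3}$$

*dBH and Storey's procedure.* Fix $q''\in(q,q')$. Storey's estimate of the null proportion is at least $\pi_s-o_P(1)$, and dBH uses the value $1\ge\pi_s$. So, reliably, every rejected two-sided p-value is at most $q''R/(m\pi_s)$. For a fixed integer $r$, the number of null p-values at most $q''r/(m\pi_s)$ is binomial with mean at most $q''r$. It reaches $q'r$ with probability at most $e^{-cr}$, where $c>0$ depends only on $q'$ and $q''$. Summing over $r>\omega_m$ proves (D.3).

*ZDIRECT.* We use the coin-flipping argument of Barber and Candès (2015). The procedure pairs each z-value with a reflected value and hides which of the two was observed. It unmasks indices successively, and finally declares the masked indices whose observed value is the outer one. If it declares anything, at most $qR$ masked indices have the inner value.

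Condition on the labels, the pairs and the non-null z-values. For the null indices, the events "the outer value was observed" are independent fair coins, which we call heads. List these coins in the order of unmasking, breaking ties by index and appending those never unmasked. Each choice of the next coin depends at most on the earlier coins and the total number of heads. By exchangeability, the list again consists of independent fair coins.

The nulls still masked at termination form a final segment of the list, with $V_0$ heads and at most $qR$ tails. On the event in (D.3), this segment has length greater than $q'\omega_m$ and a fraction of heads at least $q'/(q+q')>1/2$. Hoeffding's inequality, summed over the possible lengths, proves (D.3). ∎

## Appendix E. Proof of Theorem 4.2

We use two classical facts (Schmüdgen, 2017).

(F1) If the Hankel matrix $(c_{i+l})_{0\le i,l\le j}$ is positive definite, then $c_0,\dots,c_{2j}$ are the moments of a finitely supported positive measure on $\mathbb R$.

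(F2) Given a law and finitely many integrable functions, some finitely supported law gives these functions the same integrals.

Since $G$ has infinite support, all its Hankel matrices are positive definite.

Any sequence $G'_j\in\mathcal M_j$ converges weakly to $G$, by the method of moments. The two half-lines in the definition of $\beta_j$ are closed, so $\limsup_j\beta_j\le\ell(0)<q$. Hence $J$ is finite.

**Part (i).** Each $G'\in\mathcal M_J$ satisfies $G'(\theta\le0)\le\beta_J$ or $G'(\theta\ge0)\le\beta_J$. It cannot satisfy both, since $\beta_J<1/2$. Along any segment in the convex set $\mathcal M_J$, the two conditions define disjoint closed sets that cover the segment. One condition therefore holds throughout $\mathcal M_J$, and by symmetry we take it to be the first.

Let $t=(-\infty,-\infty)$, which declares every sign positive. Then $R(t)=m$ and $v_h(t)=h(\mu\le0)$.

Take any $h_m\in\mathcal N(g_m)$. Let $\mathbf c_m$ and $\mathbf c$ be the vectors of moments of orders $0,\dots,2J$ of $G_m$ and $G$. Since $2J\alpha<1/2$, Lemma D.1 gives $\mathbf c_m\to\mathbf c$. Fix $\delta\in(0,1)$. By (F1), for large $m$ the vector

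$$\mathbf c+\frac{1-\delta}{\delta}(\mathbf c-\mathbf c_m)$$

is the moment vector of some law $G_m'$. Then $(1-\delta)G_m+\delta G_m'\in\mathcal M_J$, so $G_m(\theta\le0)\le\beta_J/(1-\delta)$. As $\delta$ and $h_m$ were arbitrary,

$$\limsup_m\sup_{h\in\mathcal N(g_m)}v_h(t)\le\beta_J<q.$$

By (B.1), $t$ reliably satisfies (3.1), so ZCERT declares all $m$ signs. Theorem 3.1 bounds the number of errors.

**Part (ii).** Here $\beta_{J-1}>q$. By (F2), there is a finitely supported $G^{(1)}\in\mathcal M_{J-1}$ that gives each closed half-line mass greater than $q$. Choose $\delta>0$ so small that both masses still exceed $q$ after multiplication by $1-\delta$.

The moments of $G$ through order $2J-2$ can be followed by an arbitrary moment of order $2J-1$. Indeed, a large enough moment of order $2J$ then makes the Hankel matrix positive definite, and (F1) applies. So there is a finitely supported $G^{(2)}\in\mathcal M_{J-1}$ such that

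$$G'=(1-\delta)G^{(1)}+\delta G^{(2)}$$

matches $G$ through order $2J-1$. Both closed half-lines have $G'$-mass greater than $q$.

Let $g_m'$ be the law of $s\theta$ for $\theta\sim G'$. For $|z|\le1/s$, expand $\phi(z-s\theta)$ in $s\theta$ through order $2J-1$. The remainder is at most a constant times

$$s^{2J}(1+|\theta|)^{4J}e^{|\theta|}(1+|z|)^{2J}\phi(z).$$

The polynomial terms have equal integrals under $G$ and $G'$. On this range, therefore, $|f_{g_m}-f_{g'_m}|=O(s^{2J})(1+|z|)^{2J}\phi(z)$. On the same range $f_{g_m'}\ge c\phi$ for a constant $c>0$. Outside it, (D.1) with $x=1$ applies to both priors. Thus

$$H(g_m,g_m')^2=O(s^{4J})+O(e^{-1/(2s^2)})=o(1/m).$$

Now move any atom of $g_m'$ at zero to the points $\pm1/m$. Since $q<1/2$, this can be done in fixed proportions so that each open half-line has mass at least some $\beta>q$. The resulting prior $g_m''$ has no mass at zero, and $H(g_m',g_m'')=O(1/m)$. So the laws of the $m$ z-values under $g_m$ and $g_m''$ have total variation distance tending to zero.

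Under $g_m''$, reliably $\max_i|z_i|\le L$. For $|z|\le L$, the likelihood $e^{\mu z-\mu^2/2}$ tends to one uniformly on the support of $g_m''$. Every declaration then has posterior error probability at least $\beta-o(1)$. Validity at mean vectors without zero coordinates gives $\mathbb P_{g_m''}(R\ge1)\le q/\beta+o(1)$, and the same bound holds under $g_m$.

**Part (iii).** Since $sL\to0$, the ratio $f_{g_m}/\phi$ tends to one uniformly on $[-L,L]$. By (D.1), reliably all z-values lie in this interval.

Fix $\pi_0\in(0,1)$, and let $\tilde f$ be the density proportional to $f_{g_m}\vee\pi_0\phi$. For large $m$ the maximum differs from $f_{g_m}$ only outside $[-L,L]$. Hence the $m$-fold products of $\tilde f$ and $f_{g_m}$ are within $O(m^{-7})$ in total variation.

The density $\tilde f$ is the marginal of a two-group model whose posterior null probability is $\pi_0\phi/(f_{g_m}\vee\pi_0\phi)$. This tends to $\pi_0$ uniformly on $[-L,L]$. A null-calibrated procedure therefore has $\mathbb P(R\ge1)\le q/\pi_0+o(1)$. Let $\pi_0\uparrow1$. ∎

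## References

Abraham, K., Castillo, I., and Roquain, E. (2024). "Sharp multiple testing boundary for sparse sequences." *The Annals of Statistics*, 52. arXiv:2109.13601.

Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver & Boyd.

Barber, R. F. and Candès, E. J. (2015). "Controlling the false discovery rate via knockoffs." *The Annals of Statistics*, 43(5): 2055–2085.

Benjamini, Y. and Hochberg, Y. (1995). "Controlling the false discovery rate: a practical and powerful approach to multiple testing." *Journal of the Royal Statistical Society, Series B*, 57(1): 289–300.

Benjamini, Y. and Yekutieli, D. (2005). "False discovery rate–adjusted multiple confidence intervals for selected parameters." *Journal of the American Statistical Association*, 100(469): 71–81.

Brennan, J., Korlakai Vinayak, R., and Jamieson, K. (2020). "Estimating the number and effect sizes of non-null hypotheses." In *International Conference on Machine Learning*. arXiv:2002.07297.

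Cai, T. T. and Low, M. G. (2011). "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional." *The Annals of Statistics*, 39(2): 1012–1041.

Chi, Z. (2008). "Data volume and power of multiple tests with small sample size per null." arXiv:0810.4071.

Donoho, D. L. and Liu, R. C. (1991). "Geometrizing rates of convergence, II." *The Annals of Statistics*, 19(2): 633–667.

Gao, Z. and Roquain, E. (2026). "On min-Storey estimators for multiple testing and conformal novelty detection." arXiv:2603.17984.

Heller, R. and Rosset, S. (2021). "Optimal control of false discovery criteria in the two-group model." *Journal of the Royal Statistical Society, Series B*, 83(1): 133–155.

Ignatiadis, N. and Wager, S. (2022). "Confidence intervals for nonparametric empirical Bayes analysis." *Journal of the American Statistical Association*, 117(539): 1149–1166.

Karlin, S. and Rubin, H. (1956). "The theory of decision procedures for distributions with monotone likelihood ratio." *The Annals of Mathematical Statistics*, 27(2): 272–299.

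Lei, L. and Fithian, W. (2018). "AdaPT: an interactive procedure for multiple testing with side information." *Journal of the Royal Statistical Society, Series B*, 80(4): 649–679.

Leung, D. (2022). "Z-value directional false discovery rate control with data masking." Preprint.

Leung, D. and Tran, N. (2024). "Adaptive procedures for directional false discovery rate control." *Electronic Journal of Statistics*, 18. arXiv:2201.05828.

Nie, Y. and Wu, Y. (2023). "Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle." arXiv:2302.06809.

Rabinovich, M., Ramdas, A., Jordan, M. I., and Wainwright, M. J. (2020). "Optimal rates and tradeoffs in multiple testing." *Statistica Sinica*, 30. arXiv:1705.05391.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Schmüdgen, K. (2017). *The Moment Problem*. Springer.

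Stephens, M. (2017). "False discovery rates: a new deal." *Biostatistics*, 18(2): 275–294.

Storey, J. D., Taylor, J. E., and Siegmund, D. (2004). "Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach." *Journal of the Royal Statistical Society, Series B*, 66(1): 187–205.

Sun, W. and Cai, T. T. (2007). "Oracle and adaptive compound decision rules for false discovery rate control." *Journal of the American Statistical Association*, 102(479): 901–912.

Tukey, J. W. (1991). "The philosophy of multiple comparisons." *Statistical Science*, 6(1): 100–116.

Weinstein, A. and Yekutieli, D. (2020). "Selective sign-determining multiple confidence intervals with FCR control." *Statistica Sinica*, 30(1): 531–555.

Yu, C. and Hoff, P. D. (2019). "Adaptive sign error control." *Journal of Statistical Planning and Inference*, 201. arXiv:1801.00152.
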